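\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\newtheorem{defi}{Definition}
\newcommand{\Norm}[1]{\left\|#1\right\|}
\newcommand{\Lt}[1]{\|#1\|_{L^2}}
\newcommand{\I}[1]{\mathbb{I}\{#1\}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\us}{\underline{\sigma}}
\DeclareMathOperator{\sign}{sign}

\title{Lossless Communication for the Distributed Lion Optimizer\\ below One Bit per Coordinate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
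\maketitle

\begin{abstract}
Communication-efficient variants of Lion compress the local momenta, which changes the iterates and weakens the guarantees. We show that the iterates need not change at all, and we determine how many bits this takes. Consider $n$ heterogeneous nodes, dimension $d$, $T$ steps, and momentum parameters $\beta_2\le\beta_1\le\sqrt{\beta_2}$ under the standard schedule. For non-degenerate noise of finite variance, we give an interactive protocol that reproduces the entire trajectory of full-precision distributed Lion with probability at least $1-\delta$, where $\delta=0$ is allowed. Apart from a start-up cost and a constant overhead per message, each node exchanges
\[
\OO\Big(\log\big(1+\beta_1\sqrt{N/\beta_2}\big)\Big),\qquad N=\min\{n,\log(2dT/\delta)\},
\]
bits per coordinate and step. For $\beta_1=\beta_2$ this is $\OO(\sqrt N(n/T)^{1/4})$, which tends to zero, and the $\OO(d^{1/2}(nT)^{-1/4})$ convergence rate is inherited unchanged. We prove a matching lower bound for all randomized interactive protocols. Under Gaussian noise it holds for \emph{every} smooth objective that is bounded below, provided $\beta_1\le\sqrt{\beta_2}/\log T$. Finally, the corresponding cost for Lion with variance reduction is $\Theta(\log(1+N))$, so its $\OO(d^{1/2}(nT)^{-1/3})$ trajectory can be reproduced with a doubly logarithmic number of bits.
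\end{abstract}

\section{Introduction}
Lion~\citep{chen2023} moves each parameter according to the sign of a momentum term. This makes it a natural method for the distributed problem
\begin{align}\label{problem}
\min_{\x\in\R^d} f(\x)=\frac1n\sum_{j=1}^n f_j(\x),
\end{align}
where node $j$ has access to stochastic gradients of a smooth, possibly non-convex function $f_j$. Every node keeps its own momentum, and the server only has to broadcast the sign of their average. \citet{jiang2025} prove that this method and its variance-reduced version drive the $\ell_1$-norm of the gradient to zero at the rates $\OO(d^{1/2}(nT)^{-1/4})$ and $\OO(d^{1/2}(nT)^{-1/3})$. The nodes, however, have to upload real vectors.

Existing ways to shorten the upload replace Lion by another algorithm. \citet{jiang2025} ask whether one bit per coordinate can suffice in both directions, and they let the nodes send randomized signs. Their bounds need bounded gradients, and either stall at $d/\sqrt n$ or decay no faster than $T^{-1/4}$, without the linear speedup in $n$. \citet{jiang2026} recover the exponent $1/3$ with a different estimator. With sign compression, their bound carries an extra factor $d^{1/3}$ and assumes that the second moments of the stochastic gradients are bounded.

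We study a stricter question: \emph{how many bits are needed to run Lion itself?} We require the iterates to equal those of the full-precision algorithm on the same samples. Every property of that algorithm, including its convergence rate, its tuning and the solution it selects, then carries over without further analysis.

The sign of an average is cheap to determine unless the average is close to zero. The difficulty is that an optimizer is designed to drive the gradient, and hence the momentum, to zero. We show that the gradient noise nevertheless stops the momentum from lingering there. The fraction of steps at which a sign is in doubt is governed by the ratio
\[
\rho=\beta_1/\sqrt{\beta_2}.
\]
Our contributions are listed below. Costs are in bits per node, coordinate and step, under the standard schedules, and $N=\min\{n,\log(2dT/\delta)\}$.
\begin{itemize}
\item We reproduce distributed Lion exactly at cost $\OO(\log(1+\rho\sqrt N))$ in both directions, plus a small overhead. The cost is far below one bit when $\rho\sqrt N$ is small. We need a bounded noise density, but no bound on the gradients or the heterogeneity, no symmetry, and no moments beyond the second.
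\item We prove the matching lower bound $\Omega(\log(1+\rho\sqrt N))$. It applies even if downloads are free, the objective is public, and the nodes know their future samples. For $\rho\le1/\log T$ it holds objective by objective.
\item We show that the cost of reproducing variance-reduced Lion is $\Theta(\log(1+N))$. This is $\OO(\log\log(dT/\delta))$ for any number of nodes, but it does not vanish as $T$ grows.
\end{itemize}

\section{Related work}
We discuss earlier work on Lion, on compressed optimization, and on distributed monitoring.

\subsection{Lion and sign-based methods}
Sign descent and majority vote were analyzed by \citet{bernstein2018}. \citet{chen2024} interpret Lion as a method for constrained optimization. Convergence rates are given by \citet{dong2024} and \citet{jiang2025}, and under heavy-tailed noise by \citet{yu2026}. The distributed variants of \citet{liu2024} and \citet{ishikawa2024} aggregate local signs or quantized local updates. \citet{jiang2026} show that a majority vote of unbiased signs can fail to converge even with exact gradients. None of these compressed methods preserves the full-precision trajectory.

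\subsection{Optimization with compressed communication}
Compressing differences~\citep{mishchenko2019} and skipping small updates~\citep{chen2018} are established ideas, and we use both. Error feedback with momentum~\citep{fatkhullin2023} and repeated compression with large batches~\citep{huang2022} recover the leading term of the uncompressed rate. These works are free to redesign the optimizer. Our question fixes the optimizer, and our lower bounds concern its execution rather than the task of finding a stationary point.

\subsection{Distributed monitoring and communication complexity}
Maintaining a function of distributed streams is the subject of functional monitoring~\citep{cormode2011}. The closest predecessor of our upper bound is \citet{liu2012}. They track a non-monotone sum of random inputs with square-root communication, by communicating more often when the sum is small; see also \citet{felber2016}. \citet{huang2012} show that randomization saves a factor $\sqrt n$ in count tracking. Our inputs are unbounded reals that are generated in a closed loop by the tracked signs, and we seek bounds that are tight up to constants. Our estimator uses the randomized telescoping sum of \citet{rhee2015}. Our lower bound follows the information method of \citet{baryossef2004}, and is related to the multiparty majority bound of \citet{woodruff2012}.

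\section{Lossless distributed Lion optimizer}
We first fix the algorithms to be reproduced and the communication model. We then describe the protocol and bound its cost. Throughout, $\log$ has base two.

\subsection{Problem setup and assumptions}
At step $t$, node $j$ draws a sample $\xi_t^j$, independently across nodes and steps. In the convention of \citet{jiang2025}, \emph{Dis-Lion} starts from $\bv_1^j=\m_1^j=\nabla f_j(\x_1;\xi_1^j)$ and computes
\begin{equation}\label{lion}
\begin{aligned}
\bv_t^j&=(1-\beta_1)\m_{t-1}^j+\beta_1\nabla f_j(\x_t;\xi_t^j),&
\bv_t&=\tfrac1n\textstyle\sum_j\bv_t^j,\\
\m_t^j&=(1-\beta_2)\m_{t-1}^j+\beta_2\nabla f_j(\x_t;\xi_t^j),&
\x_{t+1}&=\x_t-\eta\,(\sign(\bv_t)+\lambda\x_t).
\end{aligned}
\end{equation}
\emph{Dis-Lion-VR} adds the difference $\nabla f_j(\x_t;\xi_t^j)-\nabla f_j(\x_{t-1};\xi_t^j)$ to $\bv_t^j$ with factor $1-\beta_1$ and to $\m_t^j$ with factor $1-\beta_2$. Its first step averages $B_0\le T$ samples per node. We call the exact execution of either algorithm the \emph{reference run}. We always take $\lambda\ge0$ and
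\begin{align}\label{standing}
\beta_2\le\beta_1\le\tfrac12,\qquad T\beta_2^{3/2}\ge1,\qquad \eta\lambda\le1,\qquad\lambda\Norm{\x_1}_\infty\le1 .
\end{align}

\begin{ass}\label{a:smooth} (Smoothness) $\Norm{\nabla f_j(\x)-\nabla f_j(\y)}\le L\Norm{\x-\y}$ for all $j,\x,\y$.
\end{ass}

\begin{ass}\label{a:noise} (Non-degenerate noise) There are $\sigma_1,\dots,\sigma_d>0$ and $\kappa\ge1$ such that, for all $j,\x,i$, coordinate $i$ of $\nabla f_j(\x;\xi)-\nabla f_j(\x)$ has mean zero, variance at most $\sigma_i^2$, and a density bounded by $\kappa/\sigma_i$.
\end{ass}

The next assumption is used only for variance reduction.

\begin{ass}\label{a:vr} For all $j,\x,\y$, we have $\E\Norm{\nabla f_j(\x;\xi)-\nabla f_j(\y;\xi)}^2\le L^2\Norm{\x-\y}^2$, and coordinate $i$ of $\nabla f_j(\x;\xi)-(1-\beta_1)\nabla f_j(\y;\xi)$ has a density bounded by $\kappa/(\beta_1\sigma_i)$.
\end{ass}

We write $\sigma^2=\sum_i\sigma_i^2$ and $\us=(\frac1d\sum_i\sigma_i^{-2})^{-1/2}$. Equal noise levels give $\us=\sigma/\sqrt d$.

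\noindent\textbf{Remark:} Coordinate-wise variance bounds are customary for sign methods~\citep{bernstein2018,tao2026}. The noise may depend on $\x$ and may be correlated across coordinates. Some non-degeneracy is necessary. Without noise, a single step compares arbitrary real numbers, which no bounded number of bits can do, even with randomization~\citep{viola2015}. The density conditions can be enforced by adding Gaussian noise of variance $\sigma_i^2+\sigma^2/d$ to coordinate $i$ of each sample. This gives $\kappa=1$ and $\us\ge\sigma/\sqrt d$, and triples the total variance bound. The trajectory reproduced is then that of the perturbed gradients.

The \emph{standard schedules} take $\beta_1\le\sqrt{\beta_2}$, $\lambda\le1/(2\eta T)$, $\Norm{\x_1}_\infty\le\eta$, and
\begin{align}
\text{Dis-Lion:}\quad&\beta_2=(n/T)^{1/2},\quad\eta=n^{1/4}d^{-1/2}T^{-3/4},\quad T\ge n;\label{s1}\\
\text{Dis-Lion-VR:}\quad&\beta_2=n^{1/3}T^{-2/3},\quad\eta=\beta_2d^{-1/2},\quad B_0=\lceil n^{-2/3}T^{1/3}\rceil,\quad T\ge n^2.\label{s2}
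\end{align}
Suppose that $f(\x_1)-\inf f\le\Delta_f$. Under the assumptions above, \citet[Theorems 3 and 4]{jiang2025} show that
\begin{align}\label{rates}
\frac1T\sum_{t=1}^T\E\Norm{\nabla f(\x_t)}_1=\OO\Big(\frac{d^{1/2}}{(nT)^{1/4}}\Big)\quad\text{and}\quad\OO\Big(\frac{d^{1/2}}{(nT)^{1/3}}\Big),
\end{align}
respectively, with constants that depend only on $L,\sigma,\Delta_f$.

In a \emph{protocol}, the nodes and the server exchange messages, possibly using shared randomness, and the server announces the sign vectors. Messages are prefix-free and the order of speakers is determined by the preceding messages. Silence and timing therefore carry no information.

\begin{defi}\label{def}
A protocol is $\delta$-lossless with cost $B$ if there is an event $\EE$ with $\PP(\EE)\ge1-\delta$ on which all $T$ announced sign vectors equal those of the reference run, and
\[
\E\big[\mathbb I_{\EE}\cdot(\text{bits sent or received by node }j)\big]\le B\,dT\qquad\text{for every }j.
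\]
\end{defi}
For $\delta=0$, this is an almost surely exact protocol with expected cost $B$, and $N=n$. The initial gradients enter our bounds only through
\[
\Lambda=\log\Big(2nT+\big(\max\nolimits_j\Norm{\nabla f_j(\x_1)}_\infty+L\eta\big)/\us\Big).
\]
In the upper bounds we assume $\Lambda\le T$, and $\OO(\cdot)$ hides constants that depend only on $\kappa$.

\subsection{The protocol}
We describe the treatment of one coordinate $i$ and omit its index.

\paragraph{Trackers.} For $p\in\mathbb Z$ let $w_p=2^p\beta_1\sigma_i$. Node $j$ approximates $v_t^j$ by a multiple $q_t^{j,p}$ of $w_p$, starting from $q_0^{j,p}=0$:
\[
q_t^{j,p}=\begin{cases}q_{t-1}^{j,p},&\text{if }p\ge1\text{ and }|v_t^j-q_{t-1}^{j,p}|\le w_p,\\ \text{a multiple of $w_p$ nearest to }v_t^j,&\text{otherwise.}\end{cases}
\]
We always have $|q_t^{j,p}-v_t^j|\le w_p$. Hence $(q_t^{j,p+1}-q_t^{j,p})/w_p$ is an integer in $[-3,3]$, and three bits determine a tracker from its neighbor. Only the finitely many nonzero trackers with $p\ge1$ have to be stored.

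\paragraph{Estimates.} For a large constant $C_1=C_1(\kappa)$, set
\[
K=\max\Big\{0,\Big\lfloor\log_4\frac{n}{C_1\log(2dT/\delta)}\Big\rfloor\Big\},
\]
with $K=0$ when $\delta=0$. Before the run, each node receives an independent public \emph{depth} $h_j\in\{0,\dots,K\}$ with $\PP(h_j\ge k)=3^{-k}$. At \emph{level} $\ell$, the server knows the trackers $p=\ell-h_j,\dots,\ell$ of node $j$ and forms
\begin{align}\label{est}
\hat v_t^{\ell}=\frac1n\sum_{j=1}^n\Big[q_t^{j,\ell}+\sum_{k=1}^{h_j}3^k\big(q_t^{j,\ell-k}-q_t^{j,\ell-k+1}\big)\Big].
\end{align}
The resolution of this estimate is $r_\ell=w_{\ell-K}$, although most nodes report only at the coarser resolution $w_\ell$.

\paragraph{Coding.} Most transmitted integers will be zero, so we encode all coordinates of a message jointly. Write $\bar p=\max\{1,p\}$. An integer $z$ with \emph{weight} $\bar p$ is assigned probability $1-4^{-\bar p}$ if $z=0$, and $4^{-\bar p}/(2|z|(|z|+1))$ otherwise. The Shannon code for the product of these laws encodes a list of integers with at most
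\begin{align}\label{code}
1+C\sum\big[4^{-\bar p}+\I{z\ne0}\,(\bar p+\log|z|)\big]
\end{align}
bits, where the sum runs over the list and $C$ is an absolute constant.

Algorithm~\ref{alg} adjusts the level until the sign is certain. Version (v1) restarts from level $0$ at each step. Version (v2) keeps the level and raises it when the average is far from zero. The first broadcast of a step encodes \textsc{same}, \textsc{down}, \textsc{up}, \textsc{flip} as $0,-1,1,2$ with weight $\bar\ell$. Later broadcasts use two bits per open coordinate.

\begin{algorithm}[t]
\caption{Lossless distributed Lion (v1: restarting, v2: lazy)}\label{alg}
\begin{algorithmic}[1]
\STATE Draw the depths. Give every coordinate the level $\ell=0$ and the previous sign $+1$.
\FOR{$t=1$ {\bfseries to} $T$}
\STATE Each node computes $\bv_t^j$ and $\m_t^j$ and updates its trackers. All coordinates are open.
\STATE (v1) Reset the level of every coordinate to $0$.
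\STATE For each coordinate and $p=\ell-h_j,\dots,\ell$, node $j$ sends $(q_t^{j,p}-q_{t-1}^{j,p})/w_p$ with weight $\bar p$.
\WHILE{some coordinate is open}
\STATE For each open coordinate, the server broadcasts one symbol:
\STATE \quad \textsc{down}, if $|\hat v_t^\ell|<4r_\ell$;
\STATE \quad (v2) \textsc{up}, if $|\hat v_t^\ell|>32r_\ell$;
\STATE \quad otherwise \textsc{same} or \textsc{flip}, which announces $\sign(\hat v_t^\ell)$ and closes the coordinate.
\STATE After \textsc{down} or \textsc{up}, change $\ell$ by $-1$ or $+1$. Each node sends the missing tracker in three bits.
\ENDWHILE
\STATE All nodes update $\x_t$ with the announced signs.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lem}\label{lem:correct}
Suppose Assumptions~\ref{a:smooth} and~\ref{a:noise} hold, together with Assumption~\ref{a:vr} for Dis-Lion-VR. There is an event $\EE$ of probability at least $1-\delta$ on which every estimate used by Algorithm~\ref{alg} satisfies $|\hat v_t^\ell-v_t|\le2r_\ell$, every loop terminates, and the iterates equal those of the reference run.
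\end{lem}
\textbf{Remark:} One draw of the depths serves the whole run, because the reference run does not depend on them. For $K=0$ the protocol is deterministic and is correct on any input whose averages are nonzero. The assumptions and the scales $\sigma_i$ then affect only its cost.

\subsection{Communication guarantees}
The learning rate enters through
\[
\chi=1+\frac{L\eta\sqrt n}{\us\,\beta_2^{3/2}},\qquad \chi'=1+\frac{L\eta}{\us\,\beta_2}.
\]
Under \eqref{s1} and \eqref{s2} respectively, both equal $1+L/(\us\sqrt d)$. For equal noise levels this is the constant $1+L/\sigma$.

\begin{theorem}\label{thm1}
Under Assumptions~\ref{a:smooth} and~\ref{a:noise}, Algorithm~\ref{alg}~(v1) is $\delta$-lossless for Dis-Lion with cost $\OO(1+\log(1+\chi\rho\sqrt N))$. If Assumption~\ref{a:vr} also holds, it is $\delta$-lossless for Dis-Lion-VR with cost $\OO(\log(1+\chi'N))$.
\end{theorem}

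The lazy version removes the constant term for Dis-Lion.

\begin{theorem}\label{thm2}
Under Assumptions~\ref{a:smooth} and~\ref{a:noise}, Algorithm~\ref{alg}~(v2) is $\delta$-lossless for Dis-Lion with cost
\[
\OO\Big(\chi\rho\sqrt N+\frac1d+\frac{\Lambda}{T}\Big).
\]
Consequently, the better of the two versions has cost $\OO(\log(1+\chi\rho\sqrt N)+1/d+\Lambda/T)$.
\end{theorem}
\textbf{Remark:} Take \eqref{s1} with $\beta_1=\beta_2$ and bounded $\chi$. The leading term is $\sqrt N(n/T)^{1/4}$, and the trajectory is the one that enjoys the first rate in \eqref{rates}. The term $1/d$ is a constant number of bits per message, and $\Lambda/T$ pays for the start. Both theorems allow any parameters satisfying \eqref{standing}, including constant weight decay.

\noindent\textbf{Remark:} A step may use several round trips. At the price of a factor $\OO(\Lambda+\log d)$ in the cost, two round trips per step suffice with probability at least $1-\delta-1/(dT)$; see Appendix~\ref{app:correct}.

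\section{Lower bounds for lossless communication}
We now show that the leading terms above are optimal. In this section the noise is Gaussian:
\begin{align}\label{gauss}
\nabla f_j(\x;\xi)=\nabla f_j(\x)+\xi,\qquad \xi\sim\mathcal N(0,\sigma^2I/d).
\end{align}
Constants may depend on $L,\sigma,\Delta_f$, but on nothing else. We count only uploaded bits. The protocol may depend on $f_1,\dots,f_n$, and each node may know all of its samples in advance.

\begin{theorem}\label{thm3}
There are constants $c,\delta_0,C_0>0$ with the following property. Consider Dis-Lion with noise \eqref{gauss} and the standard schedule \eqref{s1}, where $T\ge C_0n$ and $0\le\delta\le\delta_0$. Every $\delta$-lossless protocol has cost at least
\[
c\log\big(1+\rho\sqrt N\big)
\]
in each of the following cases:
\begin{enumerate}
\item $\beta_2\le\beta_1\le\sqrt{\beta_2}$ and all $f_j$ are zero;
\item $\beta_2\le\beta_1\le\sqrt{\beta_2}/\log T$ and the $f_j$ are arbitrary $L$-smooth functions with $f(\x_1)-\inf f\le\Delta_f$.
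\end{enumerate}
\end{theorem}
\textbf{Remark:} Up to the overhead $1/d+\Lambda/T$, Theorems~\ref{thm2} and~\ref{thm3} determine the cost within a constant factor. In the second case, its order is the same for all objectives. The common choice $(\beta_1,\beta_2)=(0.1,0.01)$ has $\rho=1$. It lies at the edge of the range covered by \eqref{rates}, where the cost is of order $\log(1+N)$ and no longer vanishes.

With variance reduction, the momentum reacts to a step immediately. The feedback can then hold it next to zero.

\begin{theorem}\label{thm4}
There are constants $c,\delta_0,C_0>0$ with the following property. Consider Dis-Lion-VR on $f_j(\x)=\frac{L}{2\sqrt n}\Norm{\x}^2$ with noise \eqref{gauss}, the standard schedule \eqref{s2}, $\lambda=0$ and $\x_1=0$. If $T\ge C_0$ and $0\le\delta\le\delta_0$, every $\delta$-lossless protocol has cost at least $c\log(1+N)$.
\end{theorem}

\section{Conclusion}
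Distributed Lion can be executed exactly with $\Theta(\log(1+\beta_1\sqrt{N/\beta_2}))$ bits per coordinate and step, up to a small overhead, and its variance-reduced version with $\Theta(\log(1+N))$ bits. Communication in both directions can thus be compressed without altering the optimizer. Our analysis assumes exact local arithmetic, a bounded noise density and $\beta_1\ge\beta_2$, and we have not optimized the constants. We leave open whether the optimal cost can be attained with a single round trip per step.

\appendix
\section{Notation and auxiliary lemmas}
All iterates, momenta and trackers below belong to the reference run. Let $\F_t$ be generated by the depths and the samples of steps $1,\dots,t$. We usually fix a coordinate $i$ and omit its index. A quantity without the superscript $j$ is the average over the nodes. Put
\[
s=\frac{\sigma_i}{\sqrt n},\qquad a=\beta_1\sigma_i,\qquad b=\beta_1s,\qquad\gamma=(1-\beta_1)\beta_2,\qquad R=2^{-K}\sqrt n .
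\]
Then $\beta_2/2\le\gamma\le\beta_1$, $w_p=2^pa$, $r_\ell=2^\ell Rb$, and $1\le R\le C\sqrt N$. The constants $C,c>0$ may change from line to line, and $\log_+=\max\{\log,0\}$. By \eqref{standing} and induction, $\lambda\Norm{\x_t}_\infty\le1$, so that $\Norm{\x_{t+1}-\x_t}\le2\eta\sqrt d$.

We use the following consequence of theorems of Rogozin and Ball \citep[Theorem 1.2]{rudelson2015}. If independent variables $X_j$ have densities bounded by $M$ and $\sum_j\alpha_j^2=1$, then $\sum_j\alpha_jX_j$ has a density bounded by $\sqrt2M$. For both algorithms and $t\ge2$, it follows that
\begin{align}\label{density}
\text{given $\F_{t-1}$, the variable $v_t$ has a density bounded by }\sqrt2\kappa/b .
\end{align}
The density of $v_1$ is at most $\sqrt{2T}\kappa/s$. In particular, $v_t\ne0$ almost surely.

Let $\phi_r$ be the Huber function, equal to $y^2/(2r)$ for $|y|\le r$ and to $|y|-r/2$ otherwise. It is convex and $1$-Lipschitz, and $|y|-r/2\le\phi_r(y)\le|y|$.

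For Dis-Lion, define coordinate-wise
\begin{align*}
\zeta_t^j&=\nabla f_j(\x_t;\xi_t^j)-\nabla f_j(\x_t),& \Delta_t^j&=\nabla f_j(\x_{t+1})-\nabla f_j(\x_t),\\
e_t^j&=\nabla f_j(\x_t)-m_{t-1}^j,& \mu_t^j&=(1-\beta_1)m_{t-1}^j+\beta_1\nabla f_j(\x_t).
\end{align*}
The variable $\mu_t^j$ is $\F_{t-1}$-measurable. For $t\ge2$, recursion \eqref{lion} gives
\begin{gather}
v_t^j=\mu_t^j+\beta_1\zeta_t^j,\qquad \mu_{t+1}^j=\mu_t^j+\gamma\zeta_t^j+A_t^j,\qquad A_t^j:=\gamma e_t^j+\beta_1\Delta_t^j,\label{decomp}\\
e_{t+1}^j=(1-\beta_2)e_t^j-\beta_2\zeta_t^j+\Delta_t^j,\qquad e_2^j=\Delta_1^j-\zeta_1^j.\label{erec}
\end{gather}
Hence, for $t\ge3$,
\begin{align}\label{incr}
|v_t^j-v_{t-1}^j|\le\beta_1|\zeta_t^j|+\beta_1|\zeta_{t-1}^j|+|A_{t-1}^j| .
\end{align}
The same three relations hold for the averages. Finally, let
\[
D=\sum_{t=2}^T\Lt{A_t}+\gamma s\sqrt T,\qquad \Gamma=\frac{bD}{(\gamma s)^2},\qquad D^j=\sum_{t=2}^T\E|A_t^j| .
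\]

\begin{lem}\label{lem:drift}
For Dis-Lion,
\[
\frac1{dT}\sum_{i}\sum_{t=2}^T\frac{\Lt{e_{t,i}}}{s_i}\le2\chi\sqrt{\beta_2},\qquad
\frac1{dT}\sum_i\Gamma_i\le12\chi\rho,\qquad
\frac1{dT}\sum_i\frac{D_i^j}{a_i}\le3\chi\rho .
\]
\end{lem}
\begin{proof}
Unroll \eqref{erec} and use the orthogonality of the $\zeta_t$:
\[
\Lt{e_t}\le s(1-\beta_2)^{t-2}+s\sqrt{\beta_2}+\sum_{\tau<t}(1-\beta_2)^{t-1-\tau}\Lt{\Delta_\tau}.
\]
By smoothness and Cauchy--Schwarz,
\[
\sum_i\Lt{\Delta_{\tau,i}}/s_i\le2L\eta d\sqrt n/\us=2(\chi-1)\beta_2^{3/2}d .
\]
Summing over $t$ and $i$, with $1/\beta_2\le T\sqrt{\beta_2}$, proves the first bound. Since $\gamma\sqrt T\le\beta_2^{3/2}T$, it follows that $\sum_iD_i/s_i\le3\chi\beta_2^{3/2}dT$. The second bound follows from $\Gamma\le4\beta_1D/(\beta_2^2s)$. The same calculation at node $j$, with $\sigma_i$ in place of $s_i$, gives $\sum_iD_i^j/\sigma_i\le3\chi\beta_2^{3/2}dT$. This implies the third bound, because $\beta_2^{3/2}/\beta_1\le\rho$.
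\end{proof}

The next lemma limits the time spent near zero. Its proof uses discrete forms of Tanaka's formula and Doob's upcrossing inequality. The number of \emph{crossings} of an interval counts passages from one side to the other, in either direction.

\begin{lem}\label{lem:occ}
For Dis-Lion, with $t$ ranging over $2,\dots,T$, the following hold.
\begin{enumerate}
\item[(i)] For $r\ge b$, we have $\Lt{\sum_t\I{|\mu_t|\le r}}\le C\Gamma r/b$.
\item[(ii)] Let $r>0$ and $0<\pi\le1$. If the events $E_t$ satisfy $\PP(E_t\mid\F_{t-1})\le\pi$, then
\[
\sum_t\PP(E_t,\ |v_t|\le r)\le C\Gamma\big(\pi r/b+\sqrt\pi\big).
\]
\item[(iii)] For $r\ge b$ and $[y,y+3r]\subset[-5r,5r]$, the expected number of crossings of $[y,y+3r]$ by $(v_t)$ is at most $C\Gamma b/r$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) Let $\phi=\phi_{2r}$ and $c_t=\E[\phi(\mu_t+\gamma\zeta_t)-\phi(\mu_t)\mid\F_{t-1}]$, which is nonnegative by convexity. For $|\mu|\le r$,
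\[
\phi(\mu+z)-\phi(\mu)-\phi'(\mu)z\ge\min\{|z|,r\}^2/(4r).
\]
The conditional density of $\zeta_t$ is at most $\sqrt2\kappa/s$, so $|\zeta_t|\ge s/(6\kappa)$ with conditional probability at least $1/2$. As $\gamma s\le r$, we obtain $c_t\ge c\,(\gamma s)^2r^{-1}\I{|\mu_t|\le r}$.

The martingale sum $M=\sum_t[\phi(\mu_t+\gamma\zeta_t)-\phi(\mu_t)-c_t]$ satisfies $\Lt{M}\le\gamma s\sqrt T$. Telescoping with \eqref{decomp} gives
\[
\sum_tc_t\le|\mu_{T+1}-\mu_2|+\sum_t|A_t|+|M| .
\]
Since $\Lt{\mu_{T+1}-\mu_2}\le D$, the right side has $L^2$-norm at most $2D$. This proves (i). Summing (i) over the radii $r,2r,4r,\dots$ with weights $1,1/4,1/16,\dots$ also gives
\begin{align}\label{shell}
\sum_t\E\min\{1,r^2/\mu_t^2\}\le C\Gamma r/b\qquad(r\ge b).
\end{align}

(ii) By Chebyshev's inequality,
\[
\PP(E_t,\ |v_t|\le r\mid\F_{t-1})\le\pi\,\I{|\mu_t|\le2r}+\min\{\pi,4b^2/\mu_t^2\}.
\]
Apply (i) with radius $\max\{2r,b\}$, and \eqref{shell} with radius $2b/\sqrt\pi$.

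(iii) Call $t$ \emph{rough} if $|v_t-\mu_t|>\max\{r,|\mu_t|/6\}$. This has conditional probability at most $(b/r)^2\min\{1,36r^2/\mu_t^2\}$. By \eqref{shell}, the expected number of rough times is at most $C\Gamma b/r$. If $t$ is not rough, then $v_t\le y$ implies $\mu_t\le y+r$, and $v_t\ge y+3r$ implies $\mu_t\ge y+2r$. Each rough time is an endpoint of at most two crossings. It remains to count the crossings of $[y+r,y+2r]$ by $(\mu_t)$.

Let $U$ be the number of upcrossings and $\psi(z)=\max\{z-y-r,0\}$. Let $H_t\in\{0,1\}$ be the $\F_{t-1}$-measurable indicator that an upcrossing is in progress. Then $rU\le\sum_tH_t(\psi(\mu_{t+1})-\psi(\mu_t))$. By convexity,
\[
\E[(1-H_t)(\psi(\mu_{t+1})-\psi(\mu_t))]\ge-\E|A_t| .
\]
Hence $r\E U\le\E|\mu_{T+1}-\mu_2|+\sum_t\E|A_t|\le2D\le2\Gamma b$. Downcrossings are symmetric.
\end{proof}

\begin{lem}\label{lem:crude}
For Dis-Lion-VR and $t\ge2$, we have $\frac1d\sum_i\E|v_{t,i}^j-v_{t-1,i}^j|/a_i\le C\chi'$. For both algorithms and all $t\ge1$, the variables $\nu_t=\big|\log(|v_t|/r_0)\big|$ satisfy
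\[
\frac1d\sum_i\PP(\nu_{t,i}>y)\le2^{C\Lambda-y}\quad(y\ge0),\qquad
\frac1d\sum_i\E\Big[\nu_{t,i}+\log\Big(1+\frac{|v_{t,i}^j|}{a_i}\Big)\Big]\le C\Lambda .
\]
\end{lem}
\begin{proof}
For Dis-Lion-VR, fix $j$ and put $\epsilon_t=m_t^j-\nabla f_j(\x_t)$ and $u_1=0$. For $t\ge2$, put
\[
u_t=\nabla f_j(\x_{t-1};\xi_t^j)-m_{t-1}^j,\qquad g_t=\nabla f_j(\x_t;\xi_t^j)-\nabla f_j(\x_{t-1};\xi_t^j).
\]
Then $m_t^j=m_{t-1}^j+\beta_2u_t+g_t$ and $v_t^j=m_t^j+(\beta_1-\beta_2)u_t$. Therefore
\begin{align*}
v_t^j-v_{t-1}^j&=\beta_1u_t-(\beta_1-\beta_2)u_{t-1}+g_t,\\
\epsilon_t&=(1-\beta_2)\epsilon_{t-1}+\beta_2(u_t+\epsilon_{t-1})+\big(g_t-\E[g_t\mid\F_{t-1}]\big).
\end{align*}
Here $u_t+\epsilon_{t-1}$ is centered noise of variance at most $\sigma_i^2$. Assumption~\ref{a:vr} gives $\frac1d\sum_i\Lt{g_{t,i}}/\sigma_i\le2L\eta/\us$. The triangle inequality and induction now bound $\frac1d\sum_i\Lt{\epsilon_{t,i}}/\sigma_i$, and hence $\frac1d\sum_i\Lt{u_{t,i}}/\sigma_i$, by $C\chi'$. The first claim follows.

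For Dis-Lion, $v_t^j$ is a convex combination of stochastic gradients. For Dis-Lion-VR, it equals $\nabla f_j(\x_t)+\epsilon_t+(\beta_1-\beta_2)u_t$. Also $\Norm{\nabla f_j(\x_t)-\nabla f_j(\x_1)}\le2L\eta\sqrt d\,T$ and $\beta_2\ge1/T$. In both cases, therefore, $\frac1d\sum_i\E|v_{t,i}^j|/\sigma_i\le2^{C\Lambda}$. Moreover, $\sigma_i/(T\sqrt n)\le r_0\le a\le\sigma_i$, and the density of $v_t$ is at most $CT\sqrt n/\sigma_i$. Markov's inequality controls large values of $|v_t|$ and the density controls small ones, which gives the tail bound. Integrating it and applying Jensen's inequality gives the last claim.
\end{proof}

\section{Proof of Lemma~\ref{lem:correct}}\label{app:correct}
Condition on the reference run, which is independent of the depths. Fix $t,i,\ell$, and let $X_j$ be the inner sum over $k$ in \eqref{est}. By telescoping, the mean of $\hat v_t^\ell$ is $\frac1n\sum_jq_t^{j,\ell-K}$, which lies within $r_\ell$ of $v_t$. For $K=0$ the estimate equals its mean. For $K\ge1$, the $X_j$ are independent and
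\[
|X_j|\le9w_\ell(3/2)^{h_j}\I{h_j\ge1}\le9\cdot2^Kw_\ell,\qquad \E X_j^2\le81w_\ell^2\sum_{h\ge1}(3/4)^h=243w_\ell^2 .
\]
Bernstein's inequality yields
\begin{align}\label{bern}
\PP(|\hat v_t^\ell-v_t|>2r_\ell)\le2\exp(-n4^{-K}/500).
\end{align}
Put $\nu_0=0$. Let $\EE$ be the event that $|\hat v_t^\ell-v_t|\le2r_\ell$ for all $t,i$ and all $|\ell|\le6+\nu_t+\nu_{t-1}$. By Lemma~\ref{lem:crude}, the expected number of these triples is at most $CdT\Lambda\le CdT^2$. For $K\ge1$ we have $n4^{-K}\ge C_1\log(2dT/\delta)$. Thus \eqref{bern} gives $\PP(\EE)\ge1-\delta$ once $C_1$ is large enough.

An accurate estimate at level $\ell$ has the following consequences:
\begin{equation}\label{rules}
\textsc{down}\Rightarrow|v_t|<6r_\ell,\qquad\textsc{up}\Rightarrow|v_t|>30r_\ell,\qquad
\text{closing in (v2)}\Rightarrow2r_\ell\le|v_t|\le34r_\ell .
\end{equation}
So the level moves in only one direction within a step. It cannot be lowered below $-\nu_t-4$ or raised above $\nu_t$, and the closing level $\ell_t$ satisfies $|\ell_t|\le\nu_t+6$. By induction, on $\EE$ the protocol uses only accurate estimates and terminates. At closing, $|\hat v_t^\ell|\ge4r_\ell$, so the announced sign is correct and the actual run continues to agree with the reference run. \qed

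\paragraph{Two round trips.} By the tail bound in Lemma~\ref{lem:crude}, there is $P=\OO(\Lambda+\log d)$ such that, outside an event of probability $1/(dT)$, all trackers used on $\EE$ have $|p|\le P$. In its first reply, a node can send all these trackers for each open coordinate, at $\OO(P)$ bits per coordinate. The server then finishes the loop by itself and announces the level and the sign. If a tracker outside this range is needed, the original loop is used. Each such coordinate already cost at least three bits, so the cost grows by a factor $\OO(P)$.

\section{Proof of Theorem~\ref{thm1}}
Each step starts at level $0$, so all weights equal $1$. With $v_0^j=0$, the integer sent for tracker $-k$ has absolute value at most $2+2^k|v_t^j-v_{t-1}^j|/a$. By \eqref{rules}, on $\EE$ there are at most $4+\log_+(Rb/|v_t|)$ level changes. The number of bits that node $j$ exchanges for one coordinate at step $t$ is therefore at most
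\begin{align}\label{v1cost}
C(1+h_j)^2\Big[1+\log\Big(1+\frac{|v_t^j-v_{t-1}^j|}{a}\Big)\Big]+C\log_+\frac{Rb}{|v_t|}.
\end{align}
The depth is independent of the reference run, and $\E(1+h_j)^2\le C$. By Lemma~\ref{lem:crude}, steps $1$ and $2$ add $C\Lambda/T\le C$ to the cost. Let $t\ge3$.

For Dis-Lion-VR, Jensen's inequality and Lemma~\ref{lem:crude} bound the average of the first term of \eqref{v1cost} by $C\log(1+\chi')$. By \eqref{density}, the second term has expectation at most $C\log(1+R)$. This proves the second claim.

For Dis-Lion, \eqref{incr} and Lemma~\ref{lem:drift} bound the average of the first term by $C+C\log(1+\chi\rho)$. For the second term, we use \eqref{density} below the radius $b$, and Lemma~\ref{lem:occ}(ii) with $\pi=1$ above it:
\[
\frac1T\sum_{t\ge3}\E\log_+\frac{Rb}{|v_t|}\le C+C\int_1^R\min\Big\{1,\frac{\Gamma y}{T}\Big\}\frac{dy}{y}\le C+C\log\Big(1+\frac{\Gamma R}{T}\Big).
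\]
Averaging over the coordinates with Jensen's inequality and Lemma~\ref{lem:drift} proves the first claim. \qed

\section{Proof of Theorem~\ref{thm2}}
The leading $1$ in \eqref{code} is paid twice per step, which adds $2/d$ to the cost. On $\EE$, steps $1$ and $2$ use at most
\[
C(1+h_j)^2\sum_{t=1,2}\big[1+\nu_t+\log(1+|v_t^j|/a)\big]
\]
bits per coordinate, which adds $C\Lambda/T$. From now on $t\ge3$. We fix a coordinate and a node $j$, and condition on the depths. This does not change the law of the reference run.

\paragraph{Time spent at a level.} Let $I_t^\ell$ indicate that all estimates used before step $t$ were accurate and that $\ell_{t-1}=\ell$. It is $\F_{t-1}$-measurable, and $I_t^\ell=1$ implies $|v_{t-1}|\le34r_\ell$. By \eqref{density}, the event $\{|v_t|\le34r_\ell\}$ has conditional probability at most $\pi_\ell=\min\{1,CR2^\ell\}$. Lemma~\ref{lem:occ}(ii) gives
\begin{align}\label{Ol}
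O_\ell:=\E\sum_tI_t^\ell\le\sum_{t\ge2}\PP(|v_t|\le34r_\ell)\le C\Gamma R\max\{2^\ell,2^{\ell/2}\}.
\end{align}

\paragraph{Level changes and broadcasts.} Let $V_\ell$ be the expected number, on $\EE$, of changes between the levels $\ell-1$ and $\ell$. By \eqref{rules}, a downward change requires $|v_t|<6r_\ell$. An upward change requires $|v_t|>15r_\ell$ and $|v_{t-1}|\le17r_\ell$. For $\ell\le0$, \eqref{Ol} thus gives $V_\ell\le C\Gamma R2^{\ell/2}$.

Let $\ell\ge1$. Successive changes alternate in direction, so between any two of them $(v_t)$ crosses one of the intervals $\pm[6r_\ell,15r_\ell]$. The same is true between step $2$ and the first change, unless $|\ell-\ell_2|\le2$. Lemma~\ref{lem:occ}(iii) with $r=3r_\ell$ gives
\[
V_\ell\le C\Gamma2^{-\ell}+\PP(\EE,\ |\ell-\ell_2|\le2).
\]
Write $S=1+\E\nu_2$. Since $|\ell_2|\le\nu_2+6$ on $\EE$, we conclude that
\begin{align}\label{Vl}
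\sum_\ell\bar\ell\,V_\ell\le C(\Gamma R+S).
\end{align}
A \textsc{flip} without a level change crosses $[-1.5r_\ell,1.5r_\ell]$. The expected number of these is at most $C\Gamma2^{-\ell}$ for $\ell\ge1$, and at most $O_\ell$ for $\ell\le0$. Also $\sum_\ell4^{-\bar\ell}O_\ell\le C\Gamma R$. By \eqref{code} and \eqref{Vl}, all broadcasts and all three-bit replies together take at most $C(\Gamma R+S)$ bits in expectation.

\paragraph{Tracker updates.} Fix $k\le h_j$. For $p\in\mathbb Z$, let $\ell=p+k$ and $z_t=(q_t^{j,p}-q_{t-1}^{j,p})/w_p$. We have $|z_t|\le2+|v_t^j-v_{t-1}^j|/w_p$. Put
\[
J_t=\sum_{u\ge\bar p}\I{|\zeta_t^j|>2^u\sigma_i},
\]
which is at least $\log_+(\beta_1|\zeta_t^j|/w_{\bar p})$. By \eqref{code} and \eqref{incr}, the number of bits spent on tracker $p$ in steps that start at level $\ell$ is, on $\EE$, at most a constant times
\begin{align}\label{X}
\sum_tI_t^\ell\Big[4^{-\bar p}+J_t+J_{t-1}+\frac{|A_{t-1}^j|}{a}+(1+|p|)\,\I{z_t\ne0}\Big].
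\end{align}
We sum the expectation of \eqref{X} over $p$, using $O_{p+k}\le C\Gamma R\,2^k\max\{2^p,2^{p/2}\}$.

Chebyshev's inequality gives $\E[J_t\mid\F_{t-1}]\le C4^{-\bar p}$, so the first two terms contribute $C\Gamma R2^k$. Since $\sum_\ell I_t^\ell\le1$, the fourth contributes $D^j/a$. The third term is correlated with $I_t^\ell$. For it we apply Lemma~\ref{lem:occ}(ii) to the events $\{|\zeta_t^j|>2^u\sigma_i,\ |v_t|\le34r_\ell\}$, with $\pi=\min\{4^{-u},\pi_\ell\}$:
\[
\E\sum_tI_t^\ell J_{t-1}\le C\Gamma\sum_{u\ge\bar p}\Big(4^{-u}R2^\ell+2^{-u/2}\pi_\ell^{1/4}\Big)\le C\Gamma R\,2^k\,2^{-|p|/4}.
\]
This also sums to $C\Gamma R2^k$. For $p\le0$, the last term of \eqref{X} has expectation at most $(1+|p|)O_{p+k}$, which again sums to $C\Gamma R2^k$.

It remains to count the \emph{moves} of a tracker with $p\ge1$, that is, the steps with $I_t^\ell=1$ and $z_t\ne0$. Split the steps with $I_t^\ell=1$ into maximal blocks of consecutive steps. The expected number of blocks on $\EE$ is at most $V_\ell+V_{\ell+1}+\PP(\EE,\ell_2=\ell)$. As $p\le\ell$, \eqref{Vl} shows that the first moves of all blocks contribute $C(\Gamma R+S)$ in total.

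Now let $t<t'$ be successive moves in one block. The tracker is within $w_p/2$ of $v_t^j$ after the first, and is more than $w_p$ away from $v_{t'}^j$ before the second. Define the martingale $M_t=\gamma\sum_{\tau\le t}I_\tau^\ell\zeta_\tau^j$. By \eqref{decomp},
\[
\frac{w_p}2<|v_{t'}^j-v_t^j|\le|M_{t'}-M_t|+\beta_1|\zeta_t^j|+\beta_1|\zeta_{t'}^j|+\sum_{\tau=t}^{t'-1}|A_\tau^j| .
\]
One of the four terms exceeds $w_p/8$, so
\[
1\le\frac{64}{w_p^2}\Big[(M_{t'}-M_t)^2+(\beta_1\zeta_t^j)^2+(\beta_1\zeta_{t'}^j)^2\Big]+\frac8{w_p}\sum_{\tau=t}^{t'-1}|A_\tau^j| .
\]
The move times, truncated at $T$, are stopping times. By optional stopping, the squared increments of $M$ between them have expected sum at most $\E M_T^2\le a^2O_\ell$. Likewise, $\E\sum_tI_t^\ell(\beta_1\zeta_t^j)^2\le a^2O_\ell$. The expected number of moves that are not first in their block is therefore at most $C(4^{-p}O_{p+k}+2^{-p}D^j/a)$. Multiplying by $1+p$ and summing over $p\ge1$ gives $C(\Gamma R2^k+D^j/a)$.

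\paragraph{Total.} For each $k\le h_j$ we have obtained the bound $C(2^k\Gamma R+D^j/a+S)$, which does not depend on the depths. Now $\E\sum_{k\le h_j}2^k\le\sum_{k\ge0}(2/3)^k=3$. Hence the coordinate takes at most $C(\Gamma R+D^j/a+S)$ bits in expectation. Summing over the coordinates with Lemmas~\ref{lem:drift} and~\ref{lem:crude}, and using $R\le C\sqrt N$, proves the bound. For the last statement, use (v2) when $\chi\rho\sqrt N\le1$ and (v1) otherwise. \qed

\section{Proof of Theorem~\ref{thm3}}
Under \eqref{gauss}, the scales $s=\sigma/\sqrt{nd}$ and $b=\beta_1s$ are the same for all coordinates. For both algorithms and every pair $\alpha=(t,i)$ with $t\ge2$, we can write
\[
\frac{v_\alpha}{b}=\frac{\mu_\alpha}{b}+\frac1{\sqrt n}\sum_{j=1}^nZ_\alpha^j .
\]
Here the $Z_\alpha^j$ are independent standard normal variables, and $\mu_\alpha$ is determined by the earlier steps. Call $\alpha$ \emph{near} if $|\mu_\alpha|\le kb$, and let $Y_k$ count the near pairs. We first show that near pairs are expensive, and then that they are frequent.

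\begin{lem}\label{lem:info}
There is an absolute constant $c_2>0$ such that, for all $k_0,C_2\ge1$, there are $c,\delta_0,T_0>0$ with the following property. Suppose that $T\ge T_0$, $\delta\le\delta_0$, $1\le k\le\max\{k_0,c_2\sqrt N\}$, $\E Y_k\ge\sqrt{dT}$, and $\E Y_k^2\le C_2(\E Y_k)^2$. Then every $\delta$-lossless protocol has cost
\[
B\ge c\,\frac{\E Y_k}{dT}\,\log\Big(1+\frac{\sqrt N}{k}\Big).
\]
\end{lem}
\begin{proof}
Make all randomness of the protocol public, and include it in every conditioning below. Stop the protocol if the nodes are about to upload more than $nBdT/\delta_0$ bits in total, and let $\Pi$ be the string of uploaded bits. By Markov's inequality, the event $\EE'$ that the protocol completes and is correct has probability at least $1-2\delta_0$.

Order the pairs lexicographically. Let $Z_{<\alpha}$ consist of the noise of step $1$ and of all earlier pairs. The inputs that produce a given $\Pi$ form a product set across the nodes. Hence the conditional law $Q_\alpha$ of $(Z_\alpha^1,\dots,Z_\alpha^n)$ given $(\Pi,Z_{<\alpha})$ is a product of laws $Q_\alpha^j$. Let $I_\alpha=\frac1n\sum_j\mathrm{KL}(Q_\alpha^j\,\|\,\mathcal N(0,1))$, measured in nats. The chain rule for mutual information gives
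\begin{align}\label{chain}
n\sum_\alpha\E I_\alpha=\sum_\alpha I(Z_\alpha;\Pi\mid Z_{<\alpha})\le H(\Pi)\le nBdT/\delta_0 .
\end{align}

\emph{Good pairs.} Put $\varepsilon=(\delta/(2dT))^{1/4}\le2^{-N/4}$. Call $\alpha$ \emph{decided} if one of the two signs of $v_\alpha$ has $Q_\alpha$-probability at most $\varepsilon$. Call it \emph{typical} if $Q_\alpha(|v_\alpha|>(k+3)b)<1/4$. A pair is \emph{good} if it is near, decided and typical.

The event that the protocol completes and announces all signs before $\alpha$ correctly is determined by $(\Pi,Z_{<\alpha})$. On this event, an undecided $\alpha$ is the first error with conditional probability more than $\varepsilon$. A completed run contains an error with probability at most $\delta$. So the expected number of undecided pairs on $\EE'$ is at most $\delta/\varepsilon\le(2dT)^{1/4}$, and it is zero when $\delta=0$.

Given $Z_{<\alpha}$, Markov's inequality shows that a near pair is atypical with probability at most $4\PP(|\mathcal N(0,1)|>3)<0.02$. Finally, Cauchy--Schwarz gives $\E[Y_k\mathbb I_{\EE'}]\ge(1-\sqrt{2\delta_0C_2})\E Y_k$. For small $\delta_0$ and large $T_0$, the expected number of good pairs is therefore at least $\E Y_k/2$. By \eqref{chain}, it suffices to show that every good pair satisfies
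\begThe problem is to find the most important new theorem obtainable from the source paper and write it up.
\begin{align}\label{Ialpha}
I_\alpha\ge c\log(1+\sqrt N/k).
\end{align}

\emph{Case $k\le c_2\sqrt N$.} We may assume $I_\alpha<\infty$, so each $Q_\alpha^j$ has a continuous distribution function $F_j$. Let the $U_j$ be independent and uniform on $(0,1/2)$. We can sample $Q_\alpha^j$ by choosing $F_j^{-1}(U_j)$ or $F_j^{-1}(U_j+1/2)$ according to an independent fair sign $\epsilon_j$. Let $\omega_j$ be half the distance between these two points. The interval between them has $Q_\alpha^j$-mass $1/2$ and Gaussian mass at most $\omega_j$. By data processing, the divergence of $Q_\alpha^j$ is at least $\frac12\ln(1/\omega_j)-\ln2$. At least $n/2$ nodes have divergence at most $2I_\alpha$, and for them
\[
\omega_j\ge\omega:=e^{-4I_\alpha}/4 .
\]

Under $Q_\alpha$ we have $v_\alpha/b=X+n^{-1/2}\sum_j\epsilon_j\omega_j$, where $X$ depends only on the $U_j$. If $x$ is a median of $X$, each of the events $\{v_\alpha/b\ge x\}$ and $\{v_\alpha/b\le x\}$ has probability at least $1/4$. Typicality thus forces $|x|\le k+3\le4k$.

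We now use two standard facts. First, if $0\le\omega_j'\le\omega_j$, then $\PP(\sum_j\epsilon_j\omega_j'>y)\le2\PP(\sum_j\epsilon_j\omega_j>y)$ for $y>0$ \citep[Theorem 4.4]{ledoux1991}. Second, by Stirling's formula, a sum of $m$ fair signs exceeds $y\in[0,m/2]$ with probability at least $c\exp(-Cy^2/m)$. Condition on the $U_j$ and take $\omega_j'\in\{0,\omega\}$. It follows that, if $4k/\omega\le\sqrt n/4$, both signs of $v_\alpha$ have $Q_\alpha$-probability at least $c\exp(-Ck^2/\omega^2)$, with absolute constants.

The pair is decided. Hence either $k/\omega>\sqrt n/16$ or $c\exp(-Ck^2/\omega^2)\le2^{-N/4}$. Once $N$ exceeds an absolute constant, both alternatives give $e^{4I_\alpha}\ge c_3\sqrt N/k$ for an absolute $c_3>0$. In this case $N\ge c_2^{-2}$, so \eqref{Ialpha} follows for a sufficiently small $c_2\le c_3/2$.

\emph{Case $k>c_2\sqrt N$.} Here $k\le k_0$ and $N\le(k_0/c_2)^2$. For large $T_0$ this forces $N=n$, so $n$ is bounded. Under the Gaussian law, each sign of $v_\alpha$ has probability at least $p=\PP(\mathcal N(0,1)>k_0)$. For large $T_0$ we also have $\varepsilon\le p/2$. Pinsker's inequality gives $nI_\alpha\ge p^2/2$, which proves \eqref{Ialpha}.
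\end{proof}

\begin{lem}\label{lem:near}
In both cases of Theorem~\ref{thm3}, there are constants $k_0\ge1$ and $c>0$ such that, if $T/n$ is large enough, then $\E Y_k\ge c\,dT\min\{1,k\rho\}$ for all $k\ge k_0$.
\end{lem}
\begin{proof}
Put $u=s\sqrt{\beta_2}$. Then $b=\rho u$, and \eqref{s1} gives $\chi=1+L/\sigma$ and $\eta=\beta_2u/\sigma$.

In the first case, $\mu_t=(1-\beta_1)m_{t-1}$ is a centered Gaussian variable. For $t\ge T/2$ its variance is at most $s^2(1-\beta_2)^{2(t-2)}+u^2\le2u^2$. This proves the claim.

Consider the second case, and let $W=\lceil1/\beta_2\rceil$. Write $\langle\cdot\rangle$ for the expectation averaged over the coordinates $i$ and the starting times $t_0\in\{2,\dots,T-2W\}$. For large $T$ there are at least $T/2$ starting times. We have $v_t=\nabla f(\x_t)-(1-\beta_1)e_t+\beta_1\zeta_t$. The first rate in \eqref{rates} is $\OO(du)$, so Lemma~\ref{lem:drift} gives $\langle|v_{t_0+W}|\rangle\le Cu$.

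\emph{Step 1: signs change regularly.} Let $\tau$ be the first time after $t_0$ at which $\sign(v_{\tau})\ne\sign(v_{t_0})$, and let $F=\{\tau\le t_0+W\}$. Consider a modified run with the same samples, in which coordinate $i$ is updated with the frozen sign $\sign(v_{t_0})$ after step $t_0$. Its iterates do not depend on the noise in coordinate $i$ after step $t_0$. Its value of $v_{t_0+W}$ is therefore $X+G$, where
\[
G=\beta_1\zeta_{t_0+W}+\gamma\sum_{t=t_0+1}^{t_0+W-1}(1-\beta_2)^{t_0+W-1-t}\zeta_t
\]
is independent of $(X,v_{t_0})$. The variable $G$ is a centered Gaussian with standard deviation between $cu$ and $2u$. Outside $F$, the two runs agree through step $t_0+W$. For each $M>0$ there is thus a $p(M)>0$ such that
\begin{align*}
\PP(F)&\ge\PP\big(\sign(X+G)\ne\sign(v_{t_0})\big)\ge p(M)\,\PP(|X|\le2Mu),\\
\PP(|v_{t_0+W}|\le Mu)&\le\PP(F)+\PP(|X|\le2Mu)+\PP(|G|>Mu).
\end{align*}
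Choose a constant $M$ so that the left side of the second line has average at least $3/4$, while its last term is at most $1/4$. Then $\langle\mathbb I_F\rangle\ge p_0$ for a constant $p_0>0$.

\emph{Step 2: the drift is small for a while after a change.} Let $H=\lceil\theta W\rceil$, where $\theta\in(0,1)$ is chosen below. On $F$, put $\Xi=|\mu_{\tau+1}|+\sum_{t=\tau+1}^{\tau+H}|A_t|$. Since $|v_\tau|\le|v_\tau-v_{\tau-1}|$, equations \eqref{decomp} and \eqref{incr} give
\[
\Xi\le3\beta_1\max_t|\zeta_t|+(H+2)\beta_2\max_t|e_t|+\beta_1\sum_t|\Delta_t|,
\]
where $t$ ranges over $[t_0,t_0+2W]$. The first term has expectation at most $Cb\sqrt{\log T}\le Cu/\sqrt{\log T}$. Smoothness gives $\langle\sum_t|\Delta_t|\rangle\le CWL\eta\le Cu$. Summing \eqref{erec} gives
\[
\max_t|e_t|\le|e_{t_0}|+\beta_2\sum_t|e_t|+\beta_2\max_t\Big|\sum_{t'=t_0}^t\zeta_{t'}\Big|+\sum_t|\Delta_t| .
\]
By Lemma~\ref{lem:drift} and Doob's maximal inequality, this has average at most $Cu$. Hence
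\[
\langle\Xi\,\mathbb I_F\rangle\le C\big(\theta+\beta_1+1/\sqrt{\log T}\big)u .
\]

\emph{Step 3: leaving zero takes time.} Let $r\ge b$ and $c_t=\E[\phi_r(\mu_t+\gamma\zeta_t)-\phi_r(\mu_t)\mid\F_{t-1}]\ge0$. Optional stopping and \eqref{decomp} yield
\begin{align*}
\E\Big[\mathbb I_F\sum_{t=\tau+1}^{\tau+H}c_t\Big]
&\ge\E\Big[\mathbb I_F\Big(\phi_r(\mu_{\tau+H+1})-\phi_r(\mu_{\tau+1})-\sum_{t=\tau+1}^{\tau+H}|A_t|\Big)\Big]\\
&\ge\E\Big[\mathbb I_F\Big(\Big|\gamma\sum_{t=\tau+1}^{\tau+H}\zeta_t\Big|-2\Xi-\frac r2\Big)\Big].
\end{align*}
Given $\F_\tau$, the absolute value in the last line has mean $\sqrt{2/\pi}\,\gamma s\sqrt H\ge\sqrt\theta\,u/3$. Choose $\theta$ small and then $T/n$ large. By Steps 1 and 2, there is a constant $c_1>0$ such that the right side has average at least $c_1u$ whenever $r\le c_1u$. Each step lies in at most $2W$ of the windows $(t_0,t_0+2W]$, so
\begin{align}\label{lowc}
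\frac1{dT}\sum_{t,i}\E c_{t,i}\ge c\,\beta_2u .
\end{align}

For the reverse estimate, let $P(y)=\frac1{dT}\sum_{t,i}\PP(|\mu_{t,i}|\le y)$. Lemmas~\ref{lem:drift} and~\ref{lem:occ}(i) give $P(y)\le Cy/u$ for $y\ge b$. The function $\phi_r$ has curvature $1/r$ on $[-r,r]$ and none elsewhere, and $\zeta_t$ is independent of $\mu_t$. With $\zeta\sim\mathcal N(0,s^2)$, we therefore have
\[
\frac1{dT}\sum_{t,i}\E c_{t,i}\le\frac{\gamma^2}{2r}\,\E\big[\zeta^2P(r+\gamma|\zeta|)\big]\le\frac{\gamma^2s^2}{2r}\Big(P(2r)+\frac{C\gamma s}{u}\Big).
\]
Since $\gamma^2s^2\le\beta_2u^2$ and $\gamma s\le b$, comparison with \eqref{lowc} gives $P(2r)\ge(cr-Cb)/u$ for $b\le r\le c_1u$. For a large constant $k_0$, this proves the claim when $k_0\le k\le c_1/\rho$. That range is nonempty for large $T$, because $\rho\le1/\log T$. Larger $k$ follow by monotonicity.
\end{proof}

To finish the proof of Theorem~\ref{thm3}, take
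\[
k=\max\big\{k_0,\min\{1/\rho,\,c_2\sqrt N\}\big\},
\]
which is within constant factors of $\min\{1/\rho,\sqrt N\}$. Lemmas~\ref{lem:drift} and~\ref{lem:occ}(i), together with $Y_k\le dT$, give $\Lt{Y_k}\le CdT\min\{1,k\rho\}$. Lemma~\ref{lem:near} then shows that $\E Y_k^2\le C_2(\E Y_k)^2$. It also gives $\E Y_k\ge\sqrt{dT}$ for large $T$, because $\rho\ge T^{-1/4}$. By Lemma~\ref{lem:info},
\[
B\ge c\min\{1,k\rho\}\log\big(1+\sqrt N/k\big).
\]
This has order $\rho\sqrt N$ when $\rho\sqrt N\le1$, and order $\log(1+\rho\sqrt N)$ otherwise. \qed

\section{Proof of Theorem~\ref{thm4}}
Let $L_n=L/\sqrt n$ and $\epsilon_t=m_t-L_nx_t$, and let $\zeta_t$ again be the averaged noise. For $t\ge2$, the variance-reduced recursion gives
\[
\epsilon_t=(1-\beta_2)\epsilon_{t-1}+\beta_2\zeta_t,\qquad v_t=\mu_t+\beta_1\zeta_t,\qquad\mu_t=L_nx_t+(1-\beta_1)\epsilon_{t-1}.
\]
Thus $\Lt{\epsilon_t}\le s((1-\beta_2)^{t-1}+\sqrt{\beta_2})$, and
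\[
\mu_{t+1}-\mu_t=-L_n\eta\sign(v_t)+\gamma(\zeta_t-\epsilon_{t-1}),\qquad L_n\eta=(L/\sigma)\beta_2s .
\]
Let $r=k_0b$ with $k_0\ge1$. By Gaussian symmetry,
\[
\phi_r'(\mu_t)\,\E[\sign(v_t)\mid\F_{t-1}]\ge\tfrac12\,\I{|\mu_t|>r}.
\]
Apply $\phi_r(\mu+z)\le\phi_r(\mu)+\phi_r'(\mu)z+z^2/(2r)$ and sum over $t$ to get
\[
\frac{L_n\eta}{2}\sum_{t=2}^T\PP(|\mu_t|>r)\le\E|\mu_2|+\gamma\sum_{t=1}^{T-1}\E|\epsilon_t|+\frac{CT\beta_2^2s^2}{r}.
\]
Since $\E|\mu_2|\le L_n\eta+s$ and $r\ge k_0\beta_2s$, it follows that
\[
\frac1T\sum_{t=2}^T\PP(|\mu_t|>r)\le C\Big(\frac1{\beta_2T}+\sqrt{\beta_2}+\frac1{k_0}\Big).
\]
Under \eqref{s2}, we have $T^{-2/3}\le\beta_2\le T^{-1/2}$. For a large constant $k_0$ and large $T$, we obtain $\E Y_{k_0}\ge dT/2$. As $Y_{k_0}\le dT$, Lemma~\ref{lem:info} applies with $k=k_0$ and $C_2=4$. It yields $B\ge c\log(1+\sqrt N/k_0)$, which is at least a constant times $\log(1+N)$. \qed

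\end{document}
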